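# ENDOGENOUS ASPIRATIONS IN DISCRETE TIME: AN EXACT OPTIMALITY CRITERION FOR NAIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

This article studies Börgers and Sarin's model of reinforcement learning with a moving aspiration level, without their continuous time approximation. Any finite number of strategies is allowed, provided that the probability withdrawn from a disappointing strategy is shared out in a nearly proportional way that neglects no strategy. With two strategies this condition is automatic. The best strategy, assumed unique, has long-run frequency one if and only if it is safe and certain explicit indices of the other strategies sum to at most one. Dominance, which is necessary in the approximation, is not necessary here. Outside the dominant case, we also find the exact exponent at which experimentation grows. For the two-strategy approximation itself, we prove two conjectures of Börgers and Sarin.

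## 1. INTRODUCTION

A decision maker who judges payoffs against past experience is hard to satisfy. Once she is used to a strategy, its good outcomes no longer impress her, while its bad outcomes still disappoint her. It is therefore not obvious that she can ever settle on the best strategy.

Börgers and Sarin (2000) examined this question for a decision maker with two strategies. They replaced the stochastic learning process by differential equations that describe its expected motion. Their Proposition 2 says that, with a moving aspiration level, these equations lead to the best strategy from all interior initial conditions exactly when that strategy is *safe* (its payoff is constant) and *dominant* (it is best in every state). They pointed out that the stochastic process need not have the same asymptotics, and they left open the case of more than two strategies.

This article treats the stochastic process itself, with constant step sizes and any finite number of strategies. With three or more strategies one must say which strategies inherit the probability that a disappointing strategy loses. We allow a class of *admissible* sharing rules. It contains arbitrarily small perturbations of proportional sharing, but not exactly proportional sharing. Our criterion is the same for every rule in the class.

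Two notions of optimality have to be distinguished. The *probability* of the best strategy converges to one if and only if that strategy is safe and dominant. This carries Börgers and Sarin's characterization over to the stochastic process and to many strategies. Average payoffs, however, depend on the *frequency* of the best strategy, and here the answer is different. The frequency converges to one if and only if the best strategy is safe and the indices of the other strategies sum to at most one. Each index solves one equation in one unknown.

Both statements follow from a classification of decision problems by a single number $\gamma$. If $0<\gamma\le1$, each strategy other than the best safe ones is used $n^{\gamma+o(1)}$ times in $n$ rounds and has limiting frequency zero. If $\gamma>1$, every strategy keeps a positive share of play. The classification reveals two further effects. The best strategy can have frequency zero. Also, adding a strictly dominated strategy can turn a learner who does not optimize into one who does.

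Section 2 sets out the model, and Section 3 constructs the indices. Section 4 contains the results, including the two conjectures about the differential equations. Sections 5 and 6 discuss earlier work and open cases. The propositions are proved in the Appendix.

## 2. THE MODEL

DEFINITION 1. A *decision problem* consists of a set of strategies $S=\{1,\dots,K\}$ with $K\ge2$, a finite set of states $\mathscr E$, a probability measure $\mu$ on $\mathscr E$ with full support, and a payoff function $\pi:S\times\mathscr E\to(0,1)$. We write $Y_i=\pi(i,\cdot)$ and assume $EY_1>EY_j$ for all $j\ne1$.

At time $n$ the decision maker has a probability vector $p_n$ on $S$ and an aspiration level $a_n\in[0,1]$. The initial values are arbitrary, except that $p_0$ has full support. In round $n$ she draws a strategy $i$ from $p_n$, a state is drawn independently from $\mu$, and she receives the resulting payoff $y$.

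Fix step sizes $\theta\in(0,1]$ and $\beta\in(0,1)$, and put $\alpha=\theta|y-a_n|$. The new aspiration level is $a_{n+1}=(1-\beta)a_n+\beta y$. If $y\ge a_n$, the round is a *success*, and

$$p_{n+1}(i)=(1-\alpha)p_n(i)+\alpha,\qquad p_{n+1}(j)=(1-\alpha)p_n(j)\quad(j\ne i).\tag{1}$$

If $y<a_n$, the round is a *failure*, and

$$p_{n+1}(i)=(1-\alpha)p_n(i),\qquad p_{n+1}(j)=p_n(j)+\alpha p_n(i)\,r_{ij}(p_n)\quad(j\ne i).\tag{2}$$

The shares $r_{ij}\ge0$ are measurable functions with $\sum_{j\ne i}r_{ij}=1$.

DEFINITION 2. The sharing rule is *admissible* if there is a $\Gamma\ge1$ such that, for all interior $p$ and all $i\ne j$,

$$p(i)/\Gamma\le r_{ij}(p)\le\Gamma\,[p(i)+p(j)].\tag{3}$$

The first inequality says that the failure of a likely strategy revives every alternative. The second says that one unlikely strategy passes only a small share to another. We assume admissibility throughout.

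If $K=2$, then $r_{ij}=1$ and (3) holds. With $\theta=1$ we then have exactly the process of Börgers and Sarin (2000). For general $K$ and any $\varepsilon\in(0,1]$, an admissible rule is

$$r_{ij}(p)=[1-\varepsilon p(i)]\frac{p(j)}{1-p(i)}+\frac{\varepsilon p(i)}{K-1}.$$

We write $N_i(n)$ for the number of plays of $i$ in the first $n$ rounds.

## 3. THE EXPERIMENTATION EXPONENT

3.1. *Construction of the Exponent.*

DEFINITION 3. Strategy $i$ is *safe* if $Y_i$ is constant, and *dominant* if $Y_i\ge Y_j$ in every state for all $j$. The payoff $c$ of a safe strategy is a *safe level*. We write $S_c$ for the set of strategies that always pay $c$, and $J_c=S\setminus S_c$.

Fix a safe level $c$. For $b\in[0,c]$ and for payoffs $y\le c$, define

$$\Phi(b)=\prod_{k=0}^\infty\big[1-\theta(1-\beta)^kb\big],\qquad A(y)=1-\theta(c-y),\qquad R(y)=\Phi\big(\beta(c-y)\big).$$

The function $\Phi$ is positive and decreasing, and $\log\Phi$ is Lipschitz. We have $A(c)=R(c)=1$, and the elementary bounds on products give

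$$A(y)<R(y)\le e^{-\theta(c-y)}\qquad(y<c).\tag{4}$$

For $j\in J_c$, $u\ge0$, and real $v$, let

$$\varphi_j(u,v)=E\big[R(Y_j)^{-u}A(Y_j)^{-v};\ Y_j\le c\big].$$

The semicolon restricts the expectation to an event, without conditioning on it.

If $P(Y_j<c)>0$, then $\varphi_j(u,\cdot)$ increases strictly from $P(Y_j=c)<1$ to infinity. In this case the *index* $\kappa_j(u)$ is defined by

$$\varphi_j\big(u,\kappa_j(u)\big)=1.\tag{5}$$

By the implicit function theorem, $\kappa_j$ is continuous and strictly decreasing. Moreover $\kappa_j(0)\ge0$, with equality exactly when $P(Y_j>c)=0$. If $P(Y_j<c)=0$, we set $\kappa_j\equiv\infty$. In both cases, $v<\kappa_j(u)$ implies $\varphi_j(u,v)<1$.

DEFINITION 4. Let $c$ be the highest safe level. The *experimentation exponent* is the unique $\gamma\ge0$ such that

$$\sum_{j\in J_c}\kappa_j(\gamma)=\gamma.\tag{6}$$

If one of these indices is infinite, or if there is no safe strategy, we set $\gamma=\infty$.

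3.2. *Interpreting the Exponent.* This subsection gives intuition only. Suppose that the decision maker almost always plays safe and has aspiration level $c$. Let $q_j$, $j\in J_c$, be the small probabilities of the other strategies.

If she tries $j$ and receives more than $c$, then $q_j$ jumps upward and the spell of safe play ends. If she receives $y<c$, there are two effects. First, $q_j$ is multiplied by $A(y)$. Second, her aspiration level drops, so that for a while the safe payoff is reinforcing. By the time her aspiration level has recovered, *every* $q_l$ has been multiplied by $R(y)$.

Equations (5) and (6) make $\prod_jq_j^{-\kappa_j(\gamma)}$ a martingale for this simplified process, if it is set to zero when the spell ends. This function is homogeneous of degree $-\gamma$. One therefore expects the $q_j$ to reach order $1/n$, and the spell to last $n$ rounds, with probability of order $n^{-\gamma}$. Spells should thus have infinite mean length exactly when $\gamma\le1$.

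3.3. *Two Special Cases.* First, $\gamma=0$ holds exactly when no payoff exceeds the highest safe level. This means that strategy 1 is safe and dominant.

Second, suppose that $K=2$, one strategy pays $c$ for sure, and the other has a nonconstant payoff $Y$. Then $\gamma\le1$ is equivalent to

$$E\left[\frac1{A(Y)R(Y)};\ Y\le c\right]\ge1.\tag{7}$$

This condition does not involve the amounts by which $Y$ can exceed $c$.

## 4. ASYMPTOTIC OPTIMIZATION

4.1. *Necessary and Sufficient Conditions.* In the next two propositions, the decision problem, the admissible sharing rule, the step sizes $\theta\in(0,1]$ and $\beta\in(0,1)$, the interior vector $p_0$, and $a_0\in[0,1]$ are arbitrary.

PROPOSITION 1. (*i*) *The event $p_n(1)\to1$ has probability one if strategy 1 is safe and dominant. Otherwise it has probability zero.*

(*ii*) *The event $N_1(n)/n\to1$ has probability one if strategy 1 is safe and the indices computed at its payoff satisfy*

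$$\sum_{j\ne1}\kappa_j(1)\le1.\tag{8}$$

*Otherwise it has probability zero.*

Part (ii) includes the boundary case of equality in (8). Both parts are consequences of the following more detailed result.

PROPOSITION 2. *The following statements hold with probability one.*

(*i*) *If $\gamma=0$, then $p_n(1)\to1$.*

(*ii*) *If $0<\gamma\le1$ and $c$ is the highest safe level, then for every $j\in J_c$,*

$$\frac{N_j(n)}n\to0\qquad\text{and}\qquad\frac{\log N_j(n)}{\log n}\to\gamma.$$

(*iii*) *If $1<\gamma\le\infty$, then $\liminf_nN_i(n)/n>0$ for every $i\in S$.*

*In cases (ii) and (iii), $\limsup_n\min_ip_n(i)>0$.*

In case (ii) the decision maker returns infinitely often to thoroughly mixed behavior, but these episodes take up a vanishing fraction of time. If strategy 1 is safe, her cumulative loss $\sum_jN_j(n)(EY_1-EY_j)$ is then $n^{\gamma+o(1)}$.

The proof must deal with three difficulties that Subsection 3.2 ignores. Experiments may occur before the aspiration level has recovered. Indices may be negative, so that raising some $q_j$ can lengthen a spell. Finally, a spell may begin with some $q_j$ far smaller than the others.

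In a fixed decision problem, the frequency criterion reduces to that of Börgers and Sarin when steps are small.

COROLLARY 1. *For each decision problem there is a $\bar\theta>0$ such that, for all $\theta<\bar\theta$, all $\beta\in(0,1)$, and all admissible sharing rules, $N_1(n)/n\to1$ almost surely if and only if strategy 1 is safe and dominant.*

Only the case in which strategy 1 is safe but not dominant needs an argument. Choose $j$ with $P(Y_j>c)>0$. By (4), $\varphi_j(1,K)\le(1-\theta)^{-1-K}P(Y_j\le c)$, which is below one for small $\theta$. Hence $\kappa_j(1)>K$. By (4) again, all other indices at $u=1$ are at least $-1$. Thus (8) fails.

4.2. *Examples.* Let $\theta=1$, as in the original model, and let $\beta\in(0,1)$ be arbitrary. In each example one strategy pays 0.7 for sure. The numerical bounds come from (4).

*Optimality without dominance.* Let the other strategy pay 0.1 or 0.9 with equal probability. The left side of (7) exceeds $0.5/0.4>1$. The safe strategy is best and has frequency one, although it is not dominant.

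*The best strategy has frequency zero.* Let the other strategy pay 0.1 with probability $1/4$ and 0.95 otherwise. Its expected payoff is 0.7375, so it is best. The left side of (7) is at least $0.625e^{0.6}>1$. Hence the inferior safe strategy has frequency one.

*A dominated strategy helps.* Let strategy 2 pay 0.5 with probability 0.6 and 0.8 otherwise. Then $\kappa_2(1)=\log[R(0.5)/0.6]/\log1.25$ lies between 1.28 and 1.40, and the decision maker does not optimize. Now add a strategy that pays 0.6 for sure. Its index is $\kappa_3(1)=-\log R(0.6)/\log0.9<-0.94$. Thus (8) holds, and she optimizes under every admissible sharing rule. The useless option lowers her aspirations whenever she tries it, and this makes the best option rewarding again.

4.3. *The Continuous Time Limit.* Let $K=2$ and $\theta=1$. Write $p$ for the probability of strategy 1, $\Delta=EY_1-EY_2$, and $\Lambda_i(a)=E(a-Y_i)^+$. Taking expected increments in Section 2 gives Börgers and Sarin's equations in the form

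$$\dot p=p(1-p)f(p,a),\qquad\dot a=\beta(EY_2+p\Delta-a),\tag{9}$$

where

$$f(p,a)=\Delta-(2p-1)\left[\frac{\Lambda_1(a)}{1-p}+\frac{\Lambda_2(a)}p\right].$$

At the end of their Section 4, they leave two claims unproved. One is that the rest point in their probability matching example is globally stable. The other is that a net rise in aspirations never helps and a net fall never hurts. Both hold in every two-strategy problem.

PROPOSITION 3. *For each decision problem with $K=2$ there is a point $(p^*,a^*)$ with $p^*>1/2$ that has the following properties.*

(*i*) *For every $\beta>0$, every solution of (9) with $p_0\in(0,1)$ converges to $(p^*,a^*)$.*

(*ii*) *If instead $\beta=0$ and $p_0\in(0,1)$, then $p_t$ converges. Its limit is at least $p^*$ if $a_0\le a^*$, and at most $p^*$ if $a_0\ge a^*$.*

The approximation thus always predicts that the better strategy is played most of the time. The second example shows that this prediction can fail completely for the process with its original step size.

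## 5. RELATED LITERATURE

The closest work is Börgers and Sarin (2000). The two-strategy model, the notions of safety and dominance, and the suggestion of proportional sharing are theirs. We know of no earlier necessary and sufficient condition for optimality of their stochastic process with a moving aspiration level.

It is known that constant step size learning can differ asymptotically from its expected motion. Börgers and Sarin (1997) show this for purely positive reinforcement, and Izquierdo et al. (2007) analyze Bush–Mosteller learning with fixed aspirations. Both build on Norman (1972). Moving aspirations or reference points are studied for other learning rules by Karandikar et al. (1998), DellaVigna and LiCalzi (2001), Chasparis et al. (2013), and Beggs (2022).

The idea that bad experiences suppress further sampling, and so favor safe choices, is due to March (1996) and Denrell and March (2001). Oyarzun and Sarin (2013) characterize risk averse learning rules. Haupt and Narayanan (2022) show that $\varepsilon$-greedy learning can concentrate on the less risky of two actions with equal means. What is added here is the exact threshold, the exponent, and the additive contribution of each strategy in the aspiration model.

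Several of our tools are standard. Moment equations like (5), and the associated change of measure, go back to Cramér and are central in Kesten (1973) and Goldie (1991). Lemma 3 is a drift argument of the kind described by Meyn and Tweedie (1993). Domination by spells of infinite mean length is familiar from trap models (Bouchaud, 1992).

## 6. EXTENSIONS

For $K\ge3$, two natural sharing rules are not covered. Exactly proportional sharing violates the first inequality in (3), so our argument that every strategy is eventually revived does not apply. Equal sharing violates the second inequality. Unlikely strategies then exchange probability at first order, and there is no reason to expect an additive criterion.

When $\gamma>1$, we show that all frequencies are bounded away from zero, but not that they converge. We also have not studied games, in which the safety of a strategy depends on the behavior of other learners.

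## APPENDIX

Let $g$ be the smallest distance between two distinct payoff values. Fix $\bar\alpha<1$ with $\theta|y-a|\le\bar\alpha$ for all payoffs $y$ and all $a\in[0,1]$. In any round, each probability is multiplied by at least

$$1-\alpha\ge e^{-\alpha/(1-\bar\alpha)}.\tag{A.1}$$

For a safe level $c$, let $Q_c(p)=\sum_{j\in J_c}p(j)$. Let $D(p)$ be the minimum of $Q_c(p)$ over safe levels, with $D=1$ if there are none. A *setback* is a round with $a-y\ge\beta g/2$. From now on, "state" means the pair $(p,a)$.

The letters $C$ and $\delta$ denote positive constants that may change from line to line. They may depend on the model and on parameters already fixed, but not on the current state or on time.

By (4) there is a $\nu\in(0,1)$ with $R(y)\ge A(y)^\nu$ for all safe levels $c$ and payoffs $y\le c$. Hence $\varphi_j(u,-\nu u)\le1$, so $\kappa_j(u)\ge-\nu u$. Fix $\bar u\in(1,2]$ with $\nu\bar u<1$. Then

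$$\kappa_j(u)>-1\qquad(0\le u\le\bar u).\tag{A.2}$$

LEMMA 1. *There is a $\lambda\in(0,1)$ such that, over any block of consecutive rounds with at most $k$ setbacks ($k\ge1$), each probability is multiplied by at least $\lambda^k$.*

PROOF. Consider first a block without setbacks, and the first failure in it with a given payoff $v$. At that moment $v<a<v+\beta g/2$. As long as $a>v$, any payoff below $v$ would be a setback. While payoffs equal $v$, the difference $a-v$ stays positive and shrinks by the factor $1-\beta$, so these failures have total size at most $g/2$. Once a higher payoff occurs, $a>v+\beta g$. From then on all payoffs in the block are at least $v+g$, and this inequality persists.

There are at most $2/g$ payoff values, so $\sum(a_n-y_n)^+\le1$ over the block. Also $\sum(y_n-a_n)\le1/\beta$, by telescoping the aspiration update. Thus $\sum|y_n-a_n|\le2+1/\beta$. By (A.1), each probability falls by at most a fixed factor. The same follows for blocks with one setback, and a general block splits into at most $k$ of those. □

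LEMMA 2. (*a*) *After a setback of a strategy that had probability $x$, all probabilities are at least $\delta x^2$.*

(*b*) *Fix an integer $L$ with $(1-\beta)^L\le g/2$. For every $\varepsilon\in(0,1]$ there is a $\delta>0$ with the following property. From any state with $D\ge\varepsilon$, with probability at least $\delta$, the $(L+1)$th round is a setback and leaves all probabilities at least $\delta$.*

PROOF. Part (a) follows from (2) and the first inequality in (3).

For (b), take a most likely strategy. If it is not safe, it has two distinct payoffs. If it is safe at level $c$, some $j\in J_c$ has probability at least $\varepsilon/K$ and a payoff different from $c$. In both cases there are payoffs $y<y'$, each obtainable from a strategy of probability at least $\varepsilon/K$.

By (A.1), the probability of obtaining $y'$ in this way $L$ times, and then $y$, is bounded below. After the first $L$ rounds $a\ge y'-g/2$, so the last round is a setback. Now apply (a). □

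The next two lemmas concern a fixed safe level $c$. We write $J=J_c$, $q=(p(j))_{j\in J}$, $Q=Q_c$, and $b=c-a$. A *safe play* is a play of a strategy in $S_c$. If $b\ge0$, a safe play sends $(q,b)$ to $((1-\theta b)q,(1-\beta)b)$. It therefore leaves the vector $\Phi(b)q$ unchanged. Also, $b$ stays nonnegative as long as no payoff exceeds $c$.

LEMMA 3. *Suppose that $0<u\le\bar u$ and $\sum_{j\in J}\kappa_j(u)>u$. There are $\bar\eta,s,C>0$ such that the following holds for all $\eta_1\le\bar\eta$. Start from a state with $b\ge0$ and $Q<\eta_1$. Let $\tau$ be the first time at which $Q\ge\eta_1$, and let $m$ be the number of plays of $J$ before time $\tau$. Then*

$$E\tau^u+Em^2\le C\big(\min_ip(i)\big)^{-s}.$$

PROOF. STEP 1. We construct a Lyapunov function. By (A.2), we can choose $v_j\in(-1,\kappa_j(u))$ with $\sum_jv_j=u$. Then $\rho_0=\max_j\varphi_j(u,v_j)<1$.

Let $J^+=\{j:v_j>0\}$ and $J^-=J\setminus J^+$. Put $w_l=-v_l\in[0,1)$ for $l\in J^-$, and $W=\sum_{l\in J^-}w_l$. Choose $\sigma\in(0,1)$ such that $w=\max_lw_l+\sigma W<1$, where an empty maximum is zero. For $\iota\in(0,1]$, define

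$$G=\prod_{l\in J^+}q_l^{v_l/(u+W)},\qquad V(q)=G^{-u}\prod_{l\in J^-}\left[\frac{q_l}G+\iota\Big(\frac QG\Big)^\sigma\right]^{w_l}.$$

Since $G$ is a weighted geometric mean, $\min_lq_l\le G\le Q$. The function $V$ is homogeneous of degree $-u$, and

$$\iota^WQ^{-u}\le V(q)\le2^W(\min_lq_l)^{-u-W}.\tag{A.3}$$

Regarded as a function of $G$, $Q$, and $(q_l)_{l\in J^-}$ separately, the formula for $V$ is decreasing in $G$ and nondecreasing in the other arguments. With $H=G^{1-\sigma}Q^\sigma\le Q$, each bracket equals $(q_l+\iota H)/G$. Until $\iota$ is chosen, constants $C$ do not depend on it.

STEP 2. We bound the effect of one play of $j\in J$. Primes denote values after the round.

A success multiplies $q_j$ by $z=1+\alpha/[(1-\alpha)q_j]$, and then multiplies the whole vector by $1-\alpha$. The first operation does not lower $G$ and raises $Q$ by at most the factor $z$. Hence

$$V(q')/V(q)\le(1-\alpha)^{-u}(1+C\alpha/q_j)^w.\tag{A.4}$$

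For a failure, we claim that

$$V(q')/V(q)\le(1+CQ^\sigma/\iota)^W\big[(1-\alpha)^{-v_j}+C\iota Q/q_j\big].\tag{A.5}$$

Let $q^\circ$ be $q$ with coordinate $j$ multiplied by $1-\alpha$, and let $G^\circ=G(q^\circ)$. Then $q_j'=q_j^\circ$, and (3) gives, for $l\ne j$,

$$q_l+\alpha q_j^2/\Gamma\le q_l'\le(1+\Gamma Q)q_l+\Gamma\alpha q_j^2.$$

It follows that $G'\ge(1-\bar\alpha)\alpha q_j^2/\Gamma$. Also $Q'\ge(1-\bar\alpha)q_j\ge(1-\bar\alpha)\alpha q_j^2/Q$. Therefore $\alpha q_j^2\le CQ^\sigma H'$, and so

$$q_l'+\iota H'\le(1+CQ^\sigma/\iota)(q_l^\circ+\iota H')\qquad(l\in J).$$

Because $G'\ge G^\circ$ and $Q'\le Q$, we obtain

$$V(q')\le(1+CQ^\sigma/\iota)^W\cdot(G^\circ)^{-u}\prod_{l\in J^-}\left[\frac{q_l^\circ}{G^\circ}+\iota\Big(\frac Q{G^\circ}\Big)^\sigma\right]^{w_l}.$$

If $j\in J^+$, the expression after the dot is at most $(G/G^\circ)^{u+W}V(q)=(1-\alpha)^{-v_j}V(q)$. If $j\in J^-$, then $G^\circ=G$, and the expression equals

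$$V(q)\left[\frac{(1-\alpha)q_j+\iota H}{q_j+\iota H}\right]^{w_j}\le V(q)\,(1-\alpha+\iota Q/q_j)^{w_j}.$$

Concavity of $x^{w_j}$ now gives (A.5).

STEP 3. Let $\mathcal V(q,b)=V(\Phi(b)q)=\Phi(b)^{-u}V(q)$. Safe plays leave $\mathcal V$ unchanged. A *trial* consists of all rounds up to and including the next play of $J$.

Consider a trial starting from $(q,b)$. Let it contain $t$ safe plays, followed by strategy $j$ with payoff $y$. During the safe plays, $q$ is only rescaled, by a total factor in $[\Phi(c),1]$. Hence $t$ is finite and $P(t<\ell)\le\ell Q$ for every integer $\ell$. Given $t$, strategy $j$ has probability $q_j/Q$.

Choose the least $\ell$ with $(1-\beta)^\ell\le Q^2$, so that $\ell=O(\log(1/Q))$. Below, $o(1)$ refers to $Q\to0$ with $\iota$ fixed, and is uniform over states.

On $\{t<\ell,\ y\le c\}$, (A.4) and (A.5) bound $\mathcal V'/\mathcal V$ by $C_\iota(q_j^{-w}+Q/q_j)$, where $C_\iota$ may depend on $\iota$. The average of this bound over $j$ is at most $2KC_\iota Q^{-w}$. This event therefore contributes $O(Q^{1-w}\log(1/Q))=o(1)$ to the expected ratio.

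On $\{t\ge\ell,\ y\le c\}$, the last round starts with $b\le Q^2$, which is below $g$ for small $Q$. If $y=c$, this round is a success with $\alpha\le Q^2$. If $y<c$, it is a failure with $1-\alpha=A(y)+o(1)$, and $\Phi$ changes by the factor $R(y)+o(1)$. In both cases, once $Q\le\iota$, Step 2 gives

$$\mathcal V'/\mathcal V\le(1+o(1))\big[R(y)^{-u}A(y)^{-v_j}+C\iota Q/q_j\big].$$

Averaging over $j$ and $y$, we conclude that

$$E[\mathcal V'/\mathcal V;\ y\le c]\le\rho_0+C\iota+o(1).$$

Choose first $\iota$, and then $\bar\eta\le\theta g$, so that the right side is at most some $\rho<1$ whenever $Q<\bar\eta$.

STEP 4. A payoff above $c$ makes $Q\ge\theta g\ge\eta_1$, and safe plays do not raise $Q$. Hence, if $\mathcal V_k$ is the value after $k$ trials, Step 3 gives $E[\mathcal V_k;\,m>k]\le\rho^k\mathcal V_0$. By (A.3), $P(m>k)\le C\rho^k\mathcal V_0$. Thus $Em^2\le C\mathcal V_0$.

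The length of a trial is stochastically dominated by a geometric variable with parameter $\Phi(c)Q$. Its conditional $u$th moment is therefore at most $CQ^{-u}\le C\mathcal V$. So the contribution of trial $k+1$ to $\tau$ has $u$th moment at most $C\rho^k\mathcal V_0$. We sum over $k$, using subadditivity if $u\le1$ and Minkowski's inequality if $u>1$. This gives $E\tau^u\le C\mathcal V_0$. The lemma follows from (A.3), with $s=u+W$. □

LEMMA 4. *Let $c$ be the highest safe level, and suppose $\gamma<\infty$. For all $\varepsilon,\eta\in(0,1]$ there are $\delta>0$ and an integer $\bar k$ such that the following hold from any state with $D\ge\varepsilon$.*

(*a*) *For every $n\ge1$, with probability at least $\delta n^{-\gamma}$, at most $\bar k$ of the first $n$ rounds are setbacks that start outside the set $\{Q<\eta,\ b\ge0\}$.*

(*b*) *If $\gamma=0$, then $Q\to0$ with probability at least $\delta$.*

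PROOF. Since $\gamma<\infty$, every $j\in J$ has a payoff below $c$. Consider the event of Lemma 2(b), followed by $L$ such payoffs. It has probability bounded below and takes $2L+1$ rounds. Afterward $b\ge0$ and all probabilities are bounded below. It therefore suffices to start from a state of this kind.

STEP 1. We change the measure. Write $\kappa_j=\kappa_j(\gamma)$. Under $\tilde P$, the learning rule is unchanged, but $j\in J$ pays $y\le c$ with probability $R(y)^{-\gamma}A(y)^{-\kappa_j}P(Y_j=y)$, and never pays more than $c$. By (5), these probabilities sum to one.

Under $\tilde P$ we always have $b\ge0$. Put $x=\Phi(b)q$ and $|x|=\sum_lx_l$. Safe plays do not change $x$. A payoff $c$ from $j\in J$ adds between $0$ and $b$ to $x_j$, and leaves the other coordinates unchanged.

Divide time into *stages* $k=0,1,\dots$, each ending with the next payoff below $c$. Every stage ends $\tilde P$-almost surely, since $q\ge x$ and $x$ does not decrease before then. Let stage $k$ end with strategy $j_k$ and payoff $y_k$. Let $z^0$ be the initial value of $x$, and define

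$$z_l^{k+1}=R(y_k)A(y_k)^{\mathbf 1\{l=j_k\}}z_l^k,\qquad Z_k=\sum_lz_l^k.$$

The multipliers lie in a fixed interval $[\lambda_1,\lambda_2]\subset(0,1)$. By (6), the density of $\tilde P$ with respect to $P$, on histories up to the start of stage $k$, is

$$h(z^k)/h(z^0),\qquad\text{where }h(z)=\prod_lz_l^{-\kappa_l}.\tag{A.6}$$

STEP 2. We compare $x$ with $z^k$. Fix an integer $\ell$ with $(1-\beta)^\ell\le\min(\lambda_1,g)/2$, and put $b_k=(1-\beta)^{\ell(k+1)}$. Stage $k$ is *good* if:

- (G1) its first $\ell(k+1)$ rounds are safe plays;
- (G2) $z^k_{j_k}\ge Z_k/[K(k+1)^2]$.

Let $\mathcal G_k$ be the event that stages $0,\dots,k-1$ are good. We claim that, on $\mathcal G_k$,

$$\delta z_l^k\le x_l\le Cz_l^k\quad(l\in J),\qquad Q\le\min(1-\delta,\ C\lambda_2^k).\tag{A.7}$$

These bounds hold at the start of stage $k$. If (G1) holds in that stage, they hold at the start of each of its rounds.

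After the rounds in (G1), $b\le b_k$, and $b$ continues to fall geometrically until the final round. The additions to $x$ during the stage thus total at most $b_k/\beta$. This is at most $C2^{-k}z_l^k$ for every $l$.

The final round is a failure, because $b_k<g$. By (2), (3), and the Lipschitz property of $\log\Phi$, it has the form

$$x_l'=R(y_k)A(y_k)^{\mathbf 1\{l=j_k\}}e^{O(b_k)}(x_l+f_l),\qquad0\le f_l\le C|x|^2.\tag{A.8}$$

Since $\sum b_k<\infty$, this proves the lower bound on $x_l$.

The final round does not raise $Q$, so $|x'|\le\lambda_2e^{Cb_k}|x|$. Together with $b_k\le(\lambda_2/2)^k$, this gives $|x|\le C\lambda_2^k$, and hence $Q\le C\lambda_2^k$, throughout stage $k$. Further, $1-Q$ falls only when a strategy in $J$ pays $c$, and then by the factor $1-\theta b$. These values of $b$ have a bounded sum over all stages considered. Thus $1-Q\ge\delta$.

It remains to bound $x_l$ from above. The share $z_l^k/Z_k$ falls only when $l=j_k$, and it is then multiplied by at least $1-\bar\alpha$. So (G2) implies $z_l^k/Z_k\ge\delta/(k+1)^2$ on $\mathcal G_k$. Let $\xi_k=\max_lx_l/z_l^k$ at the start of stage $k$. In the final round of that stage,

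$$|x|^2\le C\lambda_2^k(\xi_k+C2^{-k})Z_k.$$

Hence (A.8) gives

$$\xi_{k+1}\le e^{Cb_k}\big[1+C(k+1)^2\lambda_2^k\big](\xi_k+C2^{-k}).$$

All error terms are summable, so $\xi_k\le C$. This proves (A.7).

STEP 3. Condition on a history in $\mathcal G_k$ up to the start of stage $k$. Condition (G1) has probability at least $(1-Q)^{\ell(k+1)}$. Given (G1), each later round of the stage ends it through strategy $j$ with probability $q_j\tilde P(Y_j<c)$. By (A.7), the conditional law of $j_k$ therefore satisfies

$$\delta z_j^k/Z_k\le\tilde P(j_k=j\mid\cdot)\le Cz_j^k/Z_k.\tag{A.9}$$

A largest coordinate always satisfies (G2). Thus (G2) has conditional probability at least $\max\{\delta,1-C/(k+1)^2\}$. In view of (A.7), our lower bounds for (G1) and (G2) are positive and fall short of one by summable amounts. Consequently

$$\tilde P(\text{all stages are good})\ge\delta_0>0.$$

If $\gamma=0$, then $\tilde P=P$, and (A.7) proves part (b).

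STEP 4. We show that the coordinates of $z^k$ are comparable when they reach order $1/n$. Let $U_k=\sum_lZ_k/z_l^k$. The definition of $z^{k+1}$ gives

$$U_{k+1}\le\big(1-\theta g\,z_{j_k}^k/Z_k\big)U_k+CZ_k/z_{j_k}^k.$$

By (A.9), there is a $\rho\in(0,1)$ such that, conditionally on the history at the start of stage $k$,

$$\tilde E[U_{k+1}\mathbf 1_{\mathcal G_{k+1}}\mid\cdot]\le(\rho U_k+C)\mathbf 1_{\mathcal G_k}.$$

Choose $t>0$ with $\rho\lambda_1^{-t}\le1$. Then $B_k=U_kZ_k^{-t}\mathbf 1_{\mathcal G_k}$ satisfies $\tilde E[B_{k+1}\mid\cdot]\le B_k+CZ_k^{-t}$.

Let $k^*$ be the first $k$ with $Z_k\le1/n$. This is a bounded stopping time, and $\sum_{k<k^*}Z_k^{-t}\le n^t/(1-\lambda_2^t)$. Optional stopping gives $\tilde EB_{k^*}\le Cn^t$, and so $\tilde E[U_{k^*};\mathcal G_{k^*}]\le C$. By Markov's inequality, there is a $C_1$, independent of $n$, such that

$$\mathcal H=\mathcal G_{k^*}\cap\{U_{k^*}\le C_1\}$$

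has $\tilde P$-probability at least $\delta_0/2$.

On $\mathcal H$, every $z_l^{k^*}$ lies in $[\delta/n,1/n]$. The density (A.6) is therefore at most $Cn^\gamma$, and $P(\mathcal H)\ge\delta n^{-\gamma}$. Moreover, $Q\le\min(1-\delta,C/n)$ at the start of stage $k^*$. The next $n$ rounds are thus all safe plays with conditional probability bounded below.

On the resulting event, every setback up to the end of these rounds is the final round of a good stage. By (A.7), only boundedly many of these start with $Q\ge\eta$. This proves part (a). □

PROOF OF PROPOSITION 2. We use the martingale strong law (see Hall and Heyde, 1980, Theorem 2.18): if martingale differences are bounded in $L^v$ for some $v\in(1,2]$, their averages tend to zero almost surely.

We need it with a fixed lag $d$. Suppose that $X_k$ is $\mathcal F_{k+d}$-measurable and bounded in $L^v$. Then the averages of $X_k-E[X_k\mid\mathcal F_{k-d}]$ tend to zero almost surely. This follows by splitting the indices into residue classes modulo $2d$.

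STEP 1. We divide time into spells and free rounds. At a safe level other than the highest, a highest safe strategy has infinite index. Lemma 3 thus applies there with exponent $\bar u$. If $\gamma>0$, fix $u\in(0,\gamma)$ with $u\le\bar u$. Lemma 3 applies with this exponent at the highest safe level, if there is one.

Let $s$ be an upper bound for the constants $s$ in these applications, and fix a positive integer $M>2s$. Choose $\eta_1>0$ below the corresponding constants $\bar\eta$, and also below $D(p_0)$, $(1-\bar\alpha)/2$, and $e^{-1/(1-\bar\alpha)}$. Put $\eta=\lambda^M\eta_1$.

If no spell is in progress, a *spell at level $c$* begins as soon as $Q_c<\eta$ and $a\le c$. It ends at the first time at which $Q_c\ge\eta_1$. Rounds outside spells are *free*.

When a spell at $c$ ends, the total probability of $S_c$ is at least $(1-\bar\alpha)(1-\eta_1)\ge\eta_1$. Hence every maximal block of free rounds begins with $D\ge\eta_1$. By Lemma 1, such a block contains more than $M$ setbacks before a spell can begin.

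STEP 2. We show that every free round starts with

$$D\ge\eta_0:=(1-\bar\alpha)\eta e^{-\omega},\qquad\text{where }\omega=\frac\theta{\beta(1-\bar\alpha)}.\tag{A.10}$$

Suppose that a free round starts with $Q_c<\eta$. Go back to the most recent time in the same block at which $Q_c$ dropped below $\eta$. Its value then was at least $(1-\bar\alpha)\eta$. Since then $a>c$ has held, as no spell has begun. It suffices to show that $Q_ce^{-\omega a}$ has not decreased in the intervening rounds.

A play of $S_c$ is a failure, which lowers $a$ and does not lower $Q_c$. A failure of a strategy in $J_c$ lowers $a$ by $\beta\alpha/\theta$, which offsets the factor in (A.1). A success of a strategy in $J_c$ raises $a$ by $\beta\alpha/\theta$, and multiplies $Q_c$ by at least

$$1+\alpha(1/\eta-1)\ge e^{\alpha/(1-\bar\alpha)}.$$

Here we used convexity and $1/\eta\ge e^{1/(1-\bar\alpha)}$. This proves (A.10).

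By Lemma 2(b), it follows that from any free round the *waiting period* until a setback occurs or a spell begins has a uniformly geometric tail.

STEP 3. Let $\gamma=0$, and let $c$ be the highest safe level. By Lemma 4(b) and Lévy's zero-one law, $Q_c(p_n)\to0$ almost surely on the event $\limsup D(p_n)>0$.

On the event $D(p_n)\to0$, (A.10) shows that some spell lasts forever. By Lemma 3 it is almost surely at level $c$. During this spell $Q_c=D$, so again $Q_c(p_n)\to0$. Since $S_c=\{1\}$, this proves (i).

STEP 4. From now on $\gamma>0$, so all spells are almost surely finite. Let $T_0=0$, and let $T_k$ be the time just after the $k$th free setback. Let $\mathcal F_k$ be the history at $T_k$. *Cycle $k$* consists of rounds $T_k,\dots,T_{k+1}-1$. By Step 1, it comprises at most one spell and two waiting periods. In particular, all $T_k$ are finite.

Suppose that a spell begins in cycle $k$, from a vector $p^\circ$ with $\min_ip^\circ(i)\le x$. By Step 1, all rounds from $T_{k-M}$ to the start of the spell are free. By Lemmas 1 and 2(a), each of the last $M$ free setbacks must have been suffered by a strategy whose probability was at most $C\sqrt x$.

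In any round, the conditional probability of choosing such a strategy is at most $KC\sqrt x$. Waiting periods have bounded conditional mean. So the conditional probability that a given waiting period ends with such a setback is at most $C\sqrt x$. Conditioning successively $M$ times gives, for $k\ge M$,

$$P\big(\text{a spell begins in cycle }k\text{ with }\min_ip^\circ(i)\le x\ \big|\ \mathcal F_{k-M}\big)\le Cx^{M/2}.$$

As $M/2>s$, the variable $(\min_ip^\circ(i))^{-s}$, set to zero if there is no spell, has bounded conditional mean. Lemma 3 and the strong Markov property now give

$$E\big[(T_{k+1}-T_k)^u\mid\mathcal F_{k-M}\big]\le C.\tag{A.11}$$

If there is a highest safe level $c$, let $m_k$ count the plays of $J_c$ in cycle $k$. We use the bound on $Em^2$ for spells at $c$, and the bound on $E\tau^{\bar u}$ for spells at lower levels. This gives

$$E\big[m_k^{\bar u}\mid\mathcal F_{k-M}\big]\le C.\tag{A.12}$$

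STEP 5. At time $T_k$ we have $D\ge(1-\bar\alpha)\eta_0$. Fix a strategy $i$. By Lemma 2(b), with probability at least $\delta$ given $\mathcal F_k$, all probabilities are at least $\delta$ at time $T_k+L+1$ and $i$ is played in that round. This event belongs to $\mathcal F_{k+L+2}$, and different values of $k$ concern different rounds. The strong law gives

$$\liminf_kN_i(T_k)/k>0.\tag{A.13}$$

It also gives $\limsup_n\min_ip_n(i)>0$.

If $\gamma>1$, take $u>1$. Then (A.11) and the strong law give $T_k=O(k)$. Together with (A.13) and the monotonicity of $N_i$, this proves (iii).

STEP 6. Let $0<\gamma\le1$ and $j\in J_c$. By (A.12), the strong law, and (A.13), almost surely for all large $k$,

$$\delta k\le N_j(n)\le Ck\qquad\text{whenever }T_k\le n<T_{k+1}.\tag{A.14}$$

We first bound $T_k$ from above. For each $\varepsilon>0$, (A.11) shows that $\sum_{k\ge M}(T_{k+1}-T_k)^u/k^{1+\varepsilon}$ is almost surely finite. Since $u<1$,

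$$T_k^u\le\sum_{l<k}(T_{l+1}-T_l)^u=O(k^{1+\varepsilon}).$$

Hence $\liminf_n\log N_j(n)/\log n\ge u$. This conclusion no longer refers to the cycles, so we may let $u$ increase to $\gamma$ along a sequence.

To bound $T_k$ from below, apply Lemma 4(a) with $\varepsilon=(1-\bar\alpha)\eta_0$. A round that starts with $Q_c<\eta$ and $a\le c$ is never free. Therefore $\zeta_l=T_{(l+1)(\bar k+1)}-T_{l(\bar k+1)}$ satisfies

$$P\big(\zeta_l>n\mid\mathcal F_{l(\bar k+1)}\big)\ge\delta n^{-\gamma}\qquad(n\ge1).\tag{A.15}$$

As $\gamma\le1$, the conditional mean of $\min(\zeta_l,n)$ is at least $\delta\log n$. Apply the strong law for each fixed $n$, and then let $n\to\infty$. This shows that $T_k/k\to\infty$. By (A.14), $N_j(n)/n\to0$.

Finally, for $\varepsilon\in(0,1)$, (A.15) gives

$$P\Big(\max_{l<k}\zeta_l\le k^{(1-\varepsilon)/\gamma}\Big)\le e^{-\delta k^\varepsilon}.$$

By the Borel–Cantelli lemma, $\liminf_k\log T_k/\log k\ge1/\gamma$. Then (A.14) yields $\limsup_n\log N_j(n)/\log n\le\gamma$. This proves (ii). □

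PROOF OF PROPOSITION 1. Strategy 1 is safe and dominant exactly when $\gamma=0$. Part (i) thus follows from Proposition 2(i) and the last sentence of that proposition.

For (ii), suppose first that strategy 1 is safe. Its payoff $c$ is then the highest safe level, $S_c=\{1\}$, and all indices are finite. Since $\sum_j\kappa_j(u)-u$ is strictly decreasing, (8) is equivalent to $\gamma\le1$. Proposition 2 gives the claim. When $\gamma=0$, we also use the strong law to pass from $p_n(1)\to1$ to $N_1(n)/n\to1$.

Suppose next that strategy 1 is not safe, so that $\gamma>0$. If $\gamma\le1$, then $1\in J_c$, and its frequency tends to zero. If $\gamma>1$, every other strategy has positive lower frequency. In both cases the event in (ii) has probability zero. □

PROOF OF PROPOSITION 3. For $p\le1/2$ we have $f\ge\Delta$. So every solution enters $\{p>1/2\}$ and stays there. In this region $f$ is nonincreasing in both arguments, and strictly decreasing in both wherever $a$ exceeds the smallest payoff. If $\beta=0$, then $p_t$ is monotone and therefore converges.

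Suppose that strategy 1 is safe and dominant. Part (i), with $(p^*,a^*)=(1,EY_1)$, is Proposition 2(i) of Börgers and Sarin (2000). If $a_0\le a^*$, then $\Lambda_1(a_0)=0$ and $\Lambda_2(a_0)\le\Delta$. Thus $f(\cdot,a_0)>0$ on $(0,1)$, and $p_t\to1$ when $\beta=0$. The other half of (ii) is trivial in this case.

In all other cases, consider $\psi(p)=f(p,EY_2+p\Delta)$. We have $\psi(1/2)=\Delta>0$. As $p\to1$, $\psi(p)$ tends to $-\infty$ if strategy 1 is not safe. It tends to $-E(Y_2-EY_1)^+<0$ if strategy 1 is safe but not dominant. So $\psi$ has a zero $p^*\in(1/2,1)$. Put $a^*=EY_2+p^*\Delta$, which exceeds the smallest payoff.

Define

$$\Psi(p,a)=\beta\Delta\int_{p^*}^p\frac{x-p^*}{x(1-x)}\,dx-\int_{a^*}^af(p^*,x)\,dx.$$

This function is nonnegative, and its sublevel sets in $[1/2,1)\times[0,1]$ are compact. Along solutions of (9),

$$\dot\Psi=\beta\Delta(p-p^*)\big[f(p,a)-f(p^*,a)\big]+\beta(a-a^*)f(p^*,a).$$

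Both terms are nonpositive. The second vanishes only if $a=a^*$, and then the first vanishes only if $p=p^*$. Thus $\Psi$ is a strict Lyapunov function, and (i) follows.

If $a_0\le a^*$, then $f(p,a_0)>0$ for all $p<p^*$. If $a_0\ge a^*$, then $f(p,a_0)<0$ for all $p>p^*$. This proves (ii). □
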